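# SHARP CONVERGENCE RATES FOR VARIANCE-PENALIZED DIVERGENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A variance penalty of strength $\lambda$ stabilizes variational estimators of divergences, but it also changes the quantity being estimated. The resulting bias is known to vanish as $\lambda\to0$, with no rate. We determine its exact asymptotics for the Kullback-Leibler (KL) divergence, for Rényi divergences of all positive orders and for regular $f$-divergences, at every pair of distributions with finite divergence. We also prove non-asymptotic bounds for all test-function spaces that are closed under clipping. For KL the largest bias over these spaces equals $E_P[|r-1|\log(1+\lambda|r-1|)]$ up to absolute constants, where $r=dQ/dP$ and $\lambda\le1$. As $\lambda\to\infty$ we obtain necessary and sufficient conditions for convergence to zero, together with the exact rate. For Rényi orders above one we identify a critical penalty below which the penalized divergence is infinite. Finally, we represent penalized $f$-divergences as infimal convolutions, which yields data processing and a sharp Pinsker inequality.

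## 1 INTRODUCTION

Neural estimators of divergences maximize a variational objective over a space $\Gamma$ of test functions (Nguyen et al., 2010; Belghazi et al., 2018). Their variance can be exponentially large in the divergence (Song & Ermon, 2019). To control it, Anonymous (n.d.) subtracts from the objective $\lambda$ times its asymptotic variance. Theorem 2 of that paper shows that the penalized divergence converges to the unpenalized one as $\lambda\to0$. Its Theorem 13 gives the limit zero as $\lambda\to\infty$ when $Q\ll P$ and the unpenalized divergence is finite, and its Theorem 4 gives the divergence property.

These results are qualitative, so they do not say how much bias a given $\lambda$ causes. Evaluating the penalty at the unpenalized optimizer gives a bound linear in $\lambda$. That bound is infinite for heavy-tailed likelihood ratios, which is where a penalty is most needed. We prove the following.

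- We find the exact asymptotics of the bias as $\lambda\to0$, with no moment condition beyond finiteness of the divergence (Theorem 1). For regularly varying tails the exponent and constant are explicit (Corollary 4).
- We bound the bias uniformly over all spaces $\Gamma$ that are closed under clipping, convex or not (Theorem 2). For KL and for Rényi orders above one, the bound has the right order at every pair $Q\ne P$. Without a condition on $\Gamma$, no rate exists.
- We characterize convergence to zero as $\lambda\to\infty$ and find its exact rate (Theorem 5).
- We give an exact formula for penalized $f$-divergences at every $\lambda$, and use it to strengthen the divergence property (Theorem 6).

### 1.1 Related Work

The closest work is Anonymous (n.d.), whose definitions we use. We know of no later quantitative version of its theorems. Song & Ermon (2019) bound the bias that clipping causes in the partition function of a fixed, bounded ratio estimate. We use clipping at random levels as a proof device. The resulting bound is related to the integral representations of $f$-divergences in Liese & Vajda (2006). Birrell et al. (2020c) compute the variance of objective functionals at the optimizer. They also derive the Rényi objective from a power divergence by rescaling, a reduction that we reuse.

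The link between variance penalties and $\chi^2$ perturbations of a distribution is well known (Duchi & Namkoong, 2019). For one random variable it is exact only after truncation (Maccheroni et al., 2009; Černý, 2020). The new point in Theorem 6 is that the truncations required under $Q$ and under $P$ are compatible. Other infimal convolutions of $f$-divergences, with integral probability metrics and Wasserstein distances, appear in Birrell et al. (2020a) and Terjék (2021). The constant $T$ in Theorem 5, and the measure used to obtain it, come from optimal bridge sampling (Bennett, 1976; Meng & Wong, 1996).

## 2 BACKGROUND ON VARIANCE-PENALIZED RÉNYI AND $f$-DIVERGENCES

Let $Q,P$ be probability measures on $\Omega$. Let $q,p$ be their densities with respect to $\mu=P+Q$, and put $r=q/p\in[0,\infty]$. Let $\Gamma$ be a nonempty subset of the bounded measurable functions $\mathcal M_b(\Omega)$.

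We call a lower semicontinuous convex function $f$ **admissible** if:

- it is infinite on $(-\infty,0)$, and finite, strictly convex and differentiable on $(0,\infty)$;
- $f(1)=f'(1)=0$, and the Legendre transform $f^*$ is finite on $\mathbb R$.

Set $H_f[g]=E_Q[g]-E_P[f^*(g)]$ and $V_f[g]=\mathrm{Var}_Q[g]+\mathrm{Var}_P[f^*(g)]$. The penalized $f$-divergence is
$$D_f^{\Gamma,\lambda}(Q\|P)=\sup_{g\in\Gamma,\,\nu\in\mathbb R}\{H_f[g-\nu]-\lambda V_f[g-\nu]\}.\tag{1}$$
Because of the shift $\nu$, the condition $f'(1)=0$ is only a normalization.

For $\alpha>0$, $\alpha\ne1$, the Rényi objective (Birrell et al., 2020b) and its penalty are
$$H_\alpha[g]=\frac{\log E_Q[e^{(\alpha-1)g}]}{\alpha-1}-\frac{\log E_P[e^{\alpha g}]}{\alpha},$$
$$V_\alpha[g]=\frac{\mathrm{Var}_Q[e^{(\alpha-1)g}]}{(\alpha-1)^2E_Q[e^{(\alpha-1)g}]^2}+\frac{\mathrm{Var}_P[e^{\alpha g}]}{\alpha^2E_P[e^{\alpha g}]^2}.$$
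At $\alpha=1$ we replace the first terms by $E_Q[g]$ and $\mathrm{Var}_Q[g]$, which gives the Donsker-Varadhan objective for KL. For all $\alpha>0$,
$$R_\alpha^{\Gamma,\lambda}(Q\|P)=\sup_{g\in\Gamma}\{H_\alpha[g]-\lambda V_\alpha[g]\}.\tag{2}$$

We omit $\Gamma$ when it is $\mathcal M_b(\Omega)$, and $\lambda$ when it is $0$. Thus $R_1=D_{\rm KL}$, and otherwise $R_\alpha=\log Z/(\alpha(\alpha-1))$ with $Z=\int q^\alpha p^{1-\alpha}d\mu$. We put $Z=1$ when $\alpha=1$. The **penalty bias** is
$$B_f^\Gamma(\lambda)=D_f^\Gamma-D_f^{\Gamma,\lambda},\qquad B_\alpha^\Gamma(\lambda)=R_\alpha^\Gamma-R_\alpha^{\Gamma,\lambda}.$$

For $x>0$ write $a(x)=f'(x)$ and $b(x)=xf'(x)-f(x)$, and extend both to $[0,\infty]$ by limits. We also use this notation for the power functions $f_\alpha$, $\alpha>0$, which are defined by
$$a(x)=\frac{x^{\alpha-1}-1}{\alpha-1}\quad(\log x\text{ if }\alpha=1),\qquad b(x)=\frac{x^\alpha-1}{\alpha}.$$

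## 3 PENALTY BIAS AND CONVERGENCE RATES

### 3.1 Small Penalties

Let $\sigma_f^2=\mathrm{Var}_Q[a(r)]+\mathrm{Var}_P[b(r)]$, where a variable outside $L^2$ has infinite variance. Define
$$F_\lambda(q,p)=\sup_{x>0}\big\{q\,(a(x)-\lambda a(x)^2)-p\,(b(x)+\lambda b(x)^2)\big\},\qquad L_f(\lambda)=\int(F_0-F_\lambda)(q,p)\,d\mu.$$
Put $\Theta_f(\lambda)=\lambda\sigma_f^2$ if $\sigma_f^2<\infty$, and $\Theta_f(\lambda)=L_f(\lambda)$ otherwise. The symbol $\sim$ means that the ratio tends to one.

**Theorem 1 (Exact rate).** *Let $Q\ne P$, let $f$ be admissible and let $\alpha>0$. As $\lambda\to0^+$,*
$$B_f(\lambda)\sim\Theta_f(\lambda)\quad\text{if }D_f<\infty,\qquad B_\alpha(\lambda)\sim Z^{-1}\Theta_{f_\alpha}(\lambda/Z)\quad\text{if }R_\alpha<\infty.$$
*The bias is $O(\lambda)$ if and only if $\sigma_f^2<\infty$, respectively $\sigma_{f_\alpha}^2<\infty$.*

When the variance is finite, this is the formula that an envelope theorem suggests. The main content is the case of infinite variance.

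We say that $\Gamma$ is **closed under clipping** if $(g\vee s)\wedge t\in\Gamma$ for all $g\in\Gamma$ and real $s\le t$. Examples are $\mathcal M_b(\Omega)$, the bounded 1-Lipschitz functions, and any family of neural networks followed by a clipping layer with trainable thresholds. Define
$$\Phi_\alpha(\lambda)=\begin{cases}E_P[\min\{\lambda r^{2\alpha},r^\alpha\}],&\alpha>1,\\ E_P[\,|r-1|\log(1+\lambda|r-1|)\,],&\alpha=1,\\ \lambda^{\min\{\alpha/(1-\alpha),\,(1-\alpha)/\alpha\}},&\alpha<1,\ \alpha\ne1/2,\\ \lambda\log(e/\lambda),&\alpha=1/2.\end{cases}$$

**Theorem 2 (Uniform rate).** *Let $\Gamma$ be closed under clipping and let $0<\lambda\le1$.*

1. *If $D_{\rm KL}(Q\|P)<\infty$, then*
$$B_1^\Gamma(\lambda)\le256\,\Phi_1(\lambda)\qquad\text{and}\qquad B_1(\lambda)\ge\tfrac15\Phi_1(\lambda).$$
2. *If $\alpha\ne1$ and $R_\alpha<\infty$, then $B_\alpha^\Gamma(\lambda)\le C\,\Phi_\alpha(\lambda)$, where $C$ depends only on $\alpha$ and $Z$. If also $\alpha>1$ and $Q\ne P$, then $\liminf_{\lambda\to0^+}B_\alpha(\lambda)/\Phi_\alpha(\lambda)>0$.*
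3. *If $f$ is admissible and $D_f<\infty$, then*
$$B_f^\Gamma(\lambda)\le\Psi_f(\lambda)\equiv\int_0^\infty\min\{1,\,4\lambda(|a(x)|\vee|b(x)|)\}\,m(x)\,da(x),$$
*where $m(x)=\int(2q-xp)_+d\mu$ for $x>1$ and $m(x)=\int(2xp-q)_+d\mu$ for $x<1$.*

**Remark 3.** By part 1, restricting to a space closed under clipping increases the KL bias by at most an absolute factor. For arbitrary $\Gamma$, convergence can be arbitrarily slow even when $1/2\le r\le2$ (Proposition 12).

**Corollary 4 (Rates from tails).** *Let $Q\ll P$.*

1. *Let $\alpha\ge1$, $R_\alpha<\infty$ and $0<\gamma<1$. Then $B_\alpha(\lambda)=O(\lambda^\gamma)$ as $\lambda\to0^+$ if and only if $P(r>x)=O(x^{-\alpha(1+\gamma)})$ as $x\to\infty$.*
2. *Let $P(r>x)$ be regularly varying of index $-\beta$, where $\max\{1,\alpha\}<\beta<2\alpha$. With $\gamma=\beta/\alpha-1$,*
$$B_\alpha(\lambda)\sim\Big(\frac2\alpha\Big)^{\gamma}\,\frac{\mathrm{Beta}(1-\gamma,\ \beta+\gamma-1)}{(\beta-\alpha)\,Z^{\beta/\alpha}}\cdot\frac{P(r^\alpha>1/\lambda)}{\lambda}.$$

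Letting $\beta\downarrow1$ shows that the exponent in $\Phi_\alpha$ cannot be increased for $1/2<\alpha<1$. The same holds for $\alpha<1/2$, because $g\mapsto-g$ gives $R_\alpha^\lambda(Q\|P)=R_{1-\alpha}^\lambda(P\|Q)$. We do not claim that the logarithm at $\alpha=1/2$ is necessary. Theorem 1 is proved in Appendix C, and the other two results in Appendix D.

### 3.2 Large Penalties

Put $\omega=\int pq\,d\mu$ and $T=1/\omega-2$. Then $T$ is finite unless $Q\perp P$, and it vanishes only when $Q=P$.

**Theorem 5.**

1. *Let $D^\lambda$ denote $D_f^\lambda$ with $f$ admissible, or $R_\alpha^\lambda$ with $0<\alpha\le1$. If $Q\perp P$, then $D^\lambda=\infty$ for all $\lambda$. Otherwise $D^\lambda\le T/(4\lambda)$ for all $\lambda>0$, and $\lambda D^\lambda\to T/4$ as $\lambda\to\infty$.*
2. *Let $\alpha>1$ and*
$$\lambda_c=\frac{(\alpha-1)^2}{2\alpha}\,\limsup_{t\to\infty}\,t\,Q(\log r>t).$$
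*Then $R_\alpha^\lambda=\infty$ for $\lambda<\lambda_c$, and $R_\alpha^\lambda<\infty$ for $\lambda>\lambda_c$. If $\lambda_c<\infty$, then $\lambda R_\alpha^\lambda\to T/4$ as $\lambda\to\infty$.*

So the limit is zero exactly when $Q\not\perp P$ in the first case, and exactly when $(\log r)_+$ lies in weak $L^1(Q)$ in the second. The upper bounds pass to every $\Gamma\subset\mathcal M_b(\Omega)$. The proof is in Appendix C.

### 3.3 Fixed Penalties

Let $\chi^2(Q'\|Q)=E_Q[(dQ'/dQ-1)^2]$, with the value $\infty$ if $Q'\not\ll Q$. Let $\mathrm{TV}(Q,P)=\sup_A|Q(A)-P(A)|$.

**Theorem 6.** *Let $f$ be admissible, let $\Gamma$ be convex and closed under clipping, and let $\lambda>0$. Then*
$$D_f^{\Gamma,\lambda}(Q\|P)=\min_{Q',P'}\Big\{D_f^\Gamma(Q'\|P')+\frac{\chi^2(Q'\|Q)+\chi^2(P'\|P)}{4\lambda}\Big\},\tag{3}$$
*where the minimum is over probability measures. Consequently:*

1. *$D_f^{\Gamma,\lambda}(Q\|P)=0$ if and only if $D_f^\Gamma(Q\|P)=0$.*
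2. *$D_f^\lambda$ satisfies the data processing inequality for all Markov kernels.*
3. *For $f_1(x)=x\log x-x+1$ we have $D_{f_1}^\lambda(Q\|P)\ge2\,\mathrm{TV}(Q,P)^2/(1+4\lambda)$. The constant is optimal for every $\lambda$.*

The proof is in Appendix B.

## 4 RESULTS ON A GAUSSIAN EXAMPLE

The first experiment of Anonymous (n.d.) uses $Q=\mathcal N(0,1.1)$ and $P=\mathcal N(0,1)$. Reading $1.1$ as the variance, $r(y)=e^{y^2/22}/\sqrt{1.1}$, so $P(r>x)\sim c\,x^{-11}(\log x)^{-1/2}$. For unrestricted test functions our results give the following.

| Order | Behavior | Follows from |
|---|---|---|
| $0<\alpha<5.5$ | $B_\alpha(\lambda)\sim c_\alpha\lambda$ | Theorem 1 |
| $5.5<\alpha<11$ | $B_\alpha(\lambda)\sim c_\alpha\lambda^{11/\alpha-1}(\log(1/\lambda))^{-1/2}$ | Corollary 4 |
| $\alpha\ge11$ | $R_\alpha=\infty$, but $R_\alpha^\lambda<\infty$ for all $\lambda>0$ | Theorem 5 |

That paper suggests $\lambda=\lambda_0/n$ for $n$ samples. At $\alpha=10$ this choice leaves a penalty bias of order $n^{-1/10}(\log n)^{-1/2}$. For a general pair with $R_\alpha<\infty$ and $\alpha\ge1$, it gives a penalty bias $O(n^{-1/2})$ exactly when $P(r>x)=O(x^{-3\alpha/2})$. These statements concern population quantities, and sampling error is a separate term.

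## REFERENCES

Anonymous. A variance reduction method for neural-based divergence estimation. Manuscript under double-blind review, n.d.

M. I. Belghazi et al. Mutual information neural estimation. *ICML*, 2018.

C. H. Bennett. Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.*, 22, 1976.

N. H. Bingham, C. M. Goldie, and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

J. Birrell, P. Dupuis, M. A. Katsoulakis, Y. Pantazis, and L. Rey-Bellet. $(f,\Gamma)$-divergences: Interpolating between $f$-divergences and integral probability metrics. arXiv:2011.05953, 2020a.

J. Birrell, P. Dupuis, M. A. Katsoulakis, L. Rey-Bellet, and J. Wang. Variational representations and neural network estimation of Rényi divergences. arXiv:2007.03814, 2020b.

J. Birrell, M. A. Katsoulakis, and Y. Pantazis. Optimizing variational representations of divergences and accelerating their statistical estimation. arXiv:2006.08781, 2020c.

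A. Černý. Semimartingale theory of monotone mean-variance portfolio allocation. *Math. Finance*, 30, 2020.

J. Duchi and H. Namkoong. Variance-based regularization with convex objectives. *JMLR*, 20, 2019.

F. Liese and I. Vajda. On divergences and informations in statistics and information theory. *IEEE Trans. Inf. Theory*, 52, 2006.

F. Maccheroni, M. Marinacci, A. Rustichini, and M. Taboga. Portfolio selection with monotone mean-variance preferences. *Math. Finance*, 19, 2009.

X.-L. Meng and W. H. Wong. Simulating ratios of normalizing constants via a simple identity: A theoretical exploration. *Statist. Sinica*, 6, 1996.

X. Nguyen, M. J. Wainwright, and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*, 56, 2010.

M. Sion. On general minimax theorems. *Pacific J. Math.*, 8, 1958.

J. Song and S. Ermon. Understanding the limitations of variational mutual information estimators. arXiv:1910.06222, 2019.

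D. Terjék. Moreau-Yosida $f$-divergences. arXiv:2102.13416, 2021.

## A NOTATION

We treat two settings together.

- For admissible $f$, let $I=\mathbb R$ and $\varphi=f^*$.
- For the Rényi divergence of order $\alpha>0$, let $f=f_\alpha$, $I=a((0,\infty))$ and $\varphi=b\circ a^{-1}$.

In both, $\varphi$ is convex, nondecreasing and $C^1$ on the open interval $I\ni0$. It satisfies $\varphi(0)=0$, $\varphi(t)\ge t$ and $\varphi(a(x))=b(x)$. For $x>0$, the only solution of $\varphi'(t)=x$ is $t=a(x)$. For $t\in I$ with $t\le a(0)$ we have $\varphi'(t)=0$.

Let $\mathcal G$ be the set of measurable functions with values in a compact subset of $I$. For $h\in\mathcal G$ put
$$J[h]=E_Q[h]-E_P[\varphi(h)],\quad U[h]=\mathrm{Var}_Q[h]+\mathrm{Var}_P[\varphi(h)],\quad W[h]=E_Q[h^2]+E_P[\varphi(h)^2],$$
and let $D=\sup_{\mathcal G}J$.

Replacing $\Gamma$ by $\Gamma+\mathbb R$ changes neither (1) nor (2), and it preserves convexity and closure under clipping. We therefore assume that $\Gamma$ is shift invariant. A space closed under clipping contains the constants, so its penalized divergences are nonnegative.

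In the Rényi setting, $g\mapsto h=a(e^g)$ is a bijection from $\mathcal M_b(\Omega)$ to $\mathcal G$ that preserves the operation of clipping. Put $X=E_Q[e^{(\alpha-1)g}]$ and $Y=E_P[e^{\alpha g}]$. Along the shifts $g+c$, the derivative of $J$ is $e^{(\alpha-1)c}X-e^{\alpha c}Y$. So $J$ is maximized at the unique shift for which $X=Y$. We call such a function **balanced** and write $z=X=Y$.

Let $\kappa=\alpha(\alpha-1)$ and $\Lambda(y)=\kappa^{-1}\log(1+\kappa y)$, with $\Lambda(y)=y$ if $\alpha=1$. Substitution gives, for balanced $g$,
$$z=1+\kappa J[h],\qquad H_\alpha[g]=\Lambda(J[h]),\qquad V_\alpha[g]=U[h]/z^2.\tag{4}$$
Since $H_\alpha$ is shift invariant, every $g$ with $J[h]\ge0$ satisfies
$$H_\alpha[g]\ge\Lambda(J[h]),\qquad V_\alpha[g]\le U[h]/\min\{X,Y\}^2.\tag{5}$$
If $R_\alpha<\infty$, then $D<\infty$, $R_\alpha=\Lambda(D)$ and $\Lambda'(D)=1/Z$.

## B DIVERGENCE PROPERTY

*Proof of Theorem 6.* Let $\mathcal K$ be the set of pairs of probability densities $k=(u,v)\in L^2(Q)\times L^2(P)$. Define
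$$\mathcal L(h,k)=E_Q[uh]-E_P[v\varphi(h)]+\frac{E_Q[(u-1)^2]+E_P[(v-1)^2]}{4\lambda}.$$
Put $N[h]=\inf_{\mathcal K}\mathcal L(h,\cdot)$ and $c=\sup_\Gamma N$.

*Step 1: the right side of (3) equals $c$.* That side is $\inf_k\sup_h\mathcal L$, which is at least $c$. So we may assume $c<\infty$. Sion's theorem (Sion, 1958) allows sup and inf to be exchanged for a continuous concave-convex function on a product of convex sets, one of which is compact. Apply it to $\mathcal K$ and the convex hull of finitely many elements of $\Gamma$. It follows that the sets
$$\{k\in\mathcal K:\mathcal L(h,k)\le c+\epsilon\},\qquad h\in\Gamma,\ \epsilon>0,$$
have the finite intersection property. They are closed, bounded and convex, hence weakly compact. A point common to all of them attains the value $c$.

*Step 2: $c=D_f^{\Gamma,\lambda}$.* We have $E_Q[(u-1)h]\ge-\lambda\mathrm{Var}_Q[h]-E_Q[(u-1)^2]/(4\lambda)$, and similarly under $P$. Hence $N\ge J-\lambda U$.

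For the converse it suffices to consider $h\in\Gamma$ with $N[h]>0$. By continuity there are reals $t,s$ for which $u=2\lambda(t-h)_+$ and $v=2\lambda(\varphi(h)-s)_+$ are probability densities. Evaluating $\mathcal L$ at this pair gives
$$0<N[h]\le t-s-\frac1{2\lambda}-\lambda E_Q[(t-h)_+^2]-\lambda E_P[(\varphi(h)-s)_+^2].\tag{6}$$
In particular $s<t\le\varphi(t)$. If $\varphi$ takes a value below $s$, choose $t_0<t$ with $\varphi(t_0)=s$. Otherwise put $t_0=\min\{\inf h,t\}$. In both cases $\tilde h=(h\vee t_0)\wedge t\in\Gamma$ satisfies
$$0\le t-\tilde h\le(t-h)_+,\qquad0\le\varphi(\tilde h)-s\le(\varphi(h)-s)_+.$$
Completing the square shows that every bounded random variable $\xi$ satisfies
$$E\xi-\lambda\mathrm{Var}\,\xi\ge t-\tfrac1{4\lambda}-\lambda E(t-\xi)^2,\qquad E\xi+\lambda\mathrm{Var}\,\xi\le s+\tfrac1{4\lambda}+\lambda E(\xi-s)^2.$$
Apply these to $\tilde h$ under $Q$ and to $\varphi(\tilde h)$ under $P$. With (6) we get $J[\tilde h]-\lambda U[\tilde h]\ge N[h]$. This proves (3).

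*Step 3: consequences.* If (3) vanishes, its minimizer is $(Q,P)$, so $D_f^\Gamma(Q\|P)=0$. The converse follows from $0\le D_f^{\Gamma,\lambda}\le D_f^\Gamma$. For part 2, apply the kernel to a minimizer and use data processing for $D_f$ and $\chi^2$.

For part 3, put $d_0=\mathrm{TV}(Q',P')$, $d_1=\mathrm{TV}(Q',Q)$ and $d_2=\mathrm{TV}(P',P)$. By Pinsker's inequality, the bound $\chi^2\ge4\mathrm{TV}^2$ and Cauchy-Schwarz, the expression minimized in (3) is at least
$$2d_0^2+\frac{d_1^2+d_2^2}{\lambda}\ge\frac{(d_0+d_1+d_2)^2}{1/2+2\lambda}\ge\frac{2\,\mathrm{TV}(Q,P)^2}{1+4\lambda}.$$
For optimality, take $Q,P$ Bernoulli with parameters $\frac12\pm\epsilon$, and $Q',P'$ Bernoulli with parameters $\frac12\pm\epsilon/(1+4\lambda)$. The expression is then $8\epsilon^2/(1+4\lambda)+o(\epsilon^2)$, while $\mathrm{TV}(Q,P)=2\epsilon$. □

## C CONVERGENCE PROOFS

We begin with the limit $\lambda\to0^+$. The next three lemmas hold in both settings of Appendix A.

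**Lemma 7.** *For $\lambda\ge0$ we have $\sup_{\mathcal G}(J-\lambda W)=\int F_\lambda(q,p)\,d\mu$.*

*Proof.* The expression $q(t-\lambda t^2)-p(\varphi(t)+\lambda\varphi(t)^2)$ is nondecreasing for $t\le a(0)$. Its supremum over $I$ is therefore $F_\lambda(q,p)$, which gives one inequality. For the other, take a dense sequence $t_1=0,t_2,\dots$ in $I$. Choose at each point the best of $t_1,\dots,t_n$, and apply monotone convergence. □

**Lemma 8.** *Suppose $J[h_n]\to D<\infty$. Then $h_n\to a(r)$ in $Q$-probability and $\varphi(h_n)\to b(r)$ in $P$-probability. Both limits are almost surely finite.*

*Proof.* By Lemma 7, the nonnegative functions $F_0-qh_n+p\varphi(h_n)$ tend to zero in $L^1(\mu)$. Every subsequence has a further subsequence along which they tend to zero almost everywhere.

Where $p,q>0$, the concave function $qt-p\varphi(t)$ has the unique maximizer $a(r)$. There $h_n\to a(r)$ and $\varphi(h_n)\to b(r)$. Where $p=0$, the nonnegative function above equals $q(a(\infty)-h_n)$. Where $q=0$, it equals $p(\varphi(h_n)-b(0))$. The limits are finite because $F_0<\infty$ almost everywhere. □

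**Lemma 9.** *Suppose $D<\infty$, $Q\ne P$ and $Q\not\perp P$. Put $\Delta(\lambda)=\inf_{\mathcal G}\{D-J+\lambda U\}$. As $\lambda\to0^+$, we have $\Delta(\lambda)/\lambda\to\sigma_f^2>0$ and $\Delta(\lambda)\sim\Theta_f(\lambda)$.*

*Proof.* If $\sigma_f^2=0$, then $r$ is constant both $Q$-a.s. and $P$-a.s., which forces $Q=P$ or $Q\perp P$. So $\sigma_f^2>0$.

The functions $a((r\vee n^{-1})\wedge n)$ satisfy $J\to D$ by monotone convergence. They also satisfy $U\le\sigma_f^2$, since clipping does not increase variance. Hence $\Delta(\lambda)\le\lambda\sigma_f^2$.

Choose $h_\lambda$ within $\lambda^2$ of the infimum defining $\Delta(\lambda)$. Since $U$ is finite on $\mathcal G$, we have $\Delta(\lambda)\to0$, and so $J[h_\lambda]\to D$. Write $\mathrm{Var}\,\xi=\frac12E(\xi-\xi')^2$ with $\xi'$ an independent copy of $\xi$. Lemma 8 and Fatou's lemma then give $\liminf U[h_\lambda]\ge\sigma_f^2$. Thus $\Delta(\lambda)/\lambda\to\sigma_f^2$.

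It remains to treat $\sigma_f^2=\infty$. By Lemma 7,
$$L_f(\lambda)=\inf_{\mathcal G}\{D-J+\lambda W\}\ge\Delta(\lambda).$$
Fix $\epsilon\in(0,1/2)$. By Lemma 8 there is $K$ such that $Q(|h_\lambda|>K)\le\epsilon$ and $P(|\varphi(h_\lambda)|>K)\le\epsilon$ for small $\lambda$. If $|\xi|>K$ has probability at most $\epsilon$, Cauchy-Schwarz gives $(E\xi)^2\le2K^2+2\epsilon E\xi^2$. Therefore $U[h_\lambda]\ge(1-2\epsilon)W[h_\lambda]-4K^2$, and
$$\Delta(\lambda)+\lambda^2\ge(1-2\epsilon)L_f(\lambda)-4K^2\lambda.$$
Since $L_f(\lambda)/\lambda\to\infty$ and $\epsilon$ is arbitrary, $\Delta\sim L_f$. □

*Proof of Theorem 1.* Finiteness of the divergence excludes $Q\perp P$. For admissible $f$ we have $B_f=\Delta$, and Lemma 9 applies. In the Rényi setting it suffices to show $B_\alpha(\lambda)\sim Z^{-1}\Delta(\lambda/Z)$.

Take a balanced $g_\lambda$ within $\lambda^2$ of the supremum in (2). Then $H_\alpha[g_\lambda]\to R_\alpha$, so $J\to D$ and $z\to Z$. By (4),
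$$B_\alpha(\lambda)+\lambda^2\ge\Lambda(D)-\Lambda(J)+\lambda U/z^2\ge(1-o(1))Z^{-1}\Delta(\lambda/Z).$$
Conversely, let $g$ correspond to the function $h_{\lambda/Z}$ from Lemma 9. Then $J\to D>0$. Lemma 8 and Fatou's lemma give $\liminf X\ge E_Q[r^{\alpha-1}]=Z$ and $\liminf Y\ge E_P[r^\alpha]=Z$. By (5),
$$B_\alpha(\lambda)\le(1+o(1))Z^{-1}\big(\Delta(\lambda/Z)+\lambda^2/Z^2\big).$$
The terms in $\lambda^2$ are negligible by Lemma 9. □

We turn to the limit $\lambda\to\infty$.

**Lemma 10.** *If $Q\not\perp P$, then $J[h]\le\sqrt{T\,U[h]}$ for all $h\in\mathcal G$. Moreover $\liminf_{\lambda\to\infty}\lambda D^\lambda\ge T/4$, where $D^\lambda$ is $D_f^\lambda$ or $R_\alpha^\lambda$ with any $\alpha>0$.*

*Proof.* Let $dM=\omega^{-1}pq\,d\mu$. Since $p+q=1$, we have $\chi^2(M\|Q)+\chi^2(M\|P)=T$. From $\varphi(t)\ge t$ and Cauchy-Schwarz,
$$J[h]\le(E_Q-E_M)[h]+(E_M-E_P)[\varphi(h)]\le\sqrt{T\,U[h]}.$$
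For bounded $\psi$, each objective $H$ and its penalty $V$ satisfy
$$H[\epsilon\psi]=\epsilon(E_Q[\psi]-E_P[\psi])+o(\epsilon),\qquad V[\epsilon\psi]=\epsilon^2(\mathrm{Var}_Q[\psi]+\mathrm{Var}_P[\psi])+o(\epsilon^2).$$
For $\psi=q$ the two leading coefficients are $1-2\omega$ and $\omega(1-2\omega)$. Taking $\epsilon=1/(2\omega\lambda)$ gives $\lambda(H-\lambda V)\to T/4$. □

*Proof of Theorem 5.* **Part 1.** If $Q(A)=1$ and $P(A)=0$, then $g=c1_A$ has objective $c$ and no penalty, so $D^\lambda=\infty$. Otherwise we use $\sqrt{TV}-\lambda V\le T/(4\lambda)$. For $D_f^\lambda$ the claim follows at once from Lemma 10. For $\alpha\le1$ the function $\Lambda$ is convex. A balanced $g$ with $J\ge0$ therefore has $H_\alpha=\Lambda(J)\le J/z\le\sqrt{TV_\alpha}$, and the claim follows again.

**Part 2.** Write $\tau=\limsup_{t\to\infty}tQ(\log r>t)$.

*Infinite below $\lambda_c$.* Suppose $\lambda<\lambda_c$, so $\tau>0$. Choose $t_n\to\infty$ such that the sets $A_n=\{\log r>t_n\}$ satisfy $t_nQ(A_n)\to\tau$. Put $g_n=(t_n/2\alpha)1_{A_n}$. Since $P(A_n)\le e^{-t_n}$, we have $1\le E_P[e^{\alpha g_n}]\le E_P[e^{2\alpha g_n}]\le2$. The variable $\xi=e^{(\alpha-1)g_n}$ satisfies $E_Q[\xi^2]/E_Q[\xi]^2\le\max\xi/E_Q[\xi]\le1/Q(A_n)$. Hence
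$$H_\alpha[g_n]-\lambda V_\alpha[g_n]\ge\frac{t_n}{2\alpha}-\frac{\lambda}{(\alpha-1)^2Q(A_n)}-O(\log t_n)\longrightarrow\infty.$$

*Finite above $\lambda_c$.* Suppose $\lambda>\lambda_c$. Choose $\tau'>\tau$ and $\eta\in(0,1)$ with
$$2\alpha\lambda(1-\eta)^3>(\alpha-1)^2\tau'.\tag{7}$$
Consider any $g$ for which $H=H_\alpha[g]$ and $V=V_\alpha[g]$ satisfy $V\le H/\lambda$. Shift it so that $Y=1$, and hence $X=e^{(\alpha-1)H}$. Let $A=\{e^{(\alpha-1)g}>\eta X\}$. The Paley-Zygmund and Markov inequalities give
$$Q(A)\ge\frac{(1-\eta)^2}{1+(\alpha-1)^2H/\lambda},\qquad P(A)\le\Big(1+\frac{\alpha^2H}\lambda\Big)\eta^{-2\alpha/(\alpha-1)}e^{-2\alpha H}.$$
Put $t=2\alpha(1-\eta)H$. Once $H$ exceeds a constant independent of $g$,
$$Q(A)\le Q(\log r>t)+e^tP(A)\le\tau'/t.$$
Then $2\alpha(1-\eta)^3H\le\tau'(1+(\alpha-1)^2H/\lambda)$, which bounds $H$ by (7). All other $g$ have a negative penalized objective, so $R_\alpha^\lambda<\infty$.

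*The limit.* Let $\lambda_c<\lambda_0<\infty$, which implies $Q\ll P$. For $\lambda>\lambda_0$, consider balanced $g$ with $H_\alpha\ge\lambda V_\alpha$. Then $V_\alpha\le R_\alpha^{\lambda_0}/(\lambda-\lambda_0)$. By (4) and Lemma 10,
$$0\le1-1/z=\kappa J/z\le\kappa\sqrt{TV_\alpha}.$$
So $z\to1$ as $\lambda\to\infty$, uniformly over these $g$. Since $H_\alpha\le J\le z\sqrt{TV_\alpha}$, we get $H_\alpha-\lambda V_\alpha\le z^2T/(4\lambda)$. Lemma 10 supplies the matching lower bound. □

## D BIAS BOUNDS

The key step is to clip a test function at random levels, so that the expected loss has a bound independent of the function.

**Lemma 11 (Random clipping).** *Let $h\in\mathcal G$ and $\lambda>0$. There is a clipping $\tilde h\in\mathcal G$ of $h$ with*
$$J[\tilde h]-\lambda W[\tilde h]\ge J[h]-\Psi_f(\lambda).$$
*If $f=f_1$ and $Q\ll P$, the same holds with $\Psi_f(\lambda)$ replaced by*
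$$20E_P[y_+\log(1+\lambda y_+)]+22\lambda E_P[y_-^2],\qquad y=r-1.\tag{8}$$

*Proof.* Let $w:I\setminus\{0\}\to[0,1]$ be continuous, and nonincreasing in $|t|$ on each side of $0$. Choose random levels $\xi_-\le0\le\xi_+$, possibly infinite, with $\Pr(\xi_+>t)=w(t)$ for $t>0$ and $\Pr(\xi_-<t)=w(t)$ for $t<0$. Put $\tilde h=(h\vee\xi_-)\wedge\xi_+$. Since $h\in\mathcal G$, every realization is also a clipping at levels in $I$.

Let $A_t=\{h>t\}$ for $t>0$ and $A_t=\{h<t\}$ for $t<0$. For a $C^1$ function $k$ with $k(0)=0$, we have $k(h)=\int_I\mathrm{sgn}(t)k'(t)1_{A_t}dt$. The average of $k(\tilde h)$ is the same integral with the extra factor $w(t)$. So the average of $J[h]-J[\tilde h]+\lambda W[\tilde h]$ equals
$$\int_I\mathrm{sgn}(t)\Big\{\big[1-w(1-2\lambda t)\big]Q(A_t)-\big[1-w(1+2\lambda\varphi)\big]\varphi'P(A_t)\Big\}dt,\tag{9}$$
where $w,\varphi,\varphi'$ are evaluated at $t$. Some realization does not exceed this average, so it suffices to bound (9).

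*General $f$.* Take $w=1/(1+6\lambda\rho)$ with $\rho=|t|\vee|\varphi(t)|$. Both square brackets lie between $4\lambda\rho w$ and $8\lambda\rho w$, and $4\lambda\rho w\le\min\{1,4\lambda\rho\}$. The integrand is therefore at most
$$\min\{1,4\lambda\rho\}\cdot\begin{cases}(2Q(A_t)-\varphi'P(A_t))_+,&t>0,\\(2\varphi'P(A_t)-Q(A_t))_+,&t<0.\end{cases}$$
This vanishes for $t\le a(0)$. Substituting $t=a(x)$ bounds (9) by $\Psi_f(\lambda)$.

*The case $f_1$.* Here $\varphi(t)=e^t-1$, and we substitute $x=e^t$.

For $t>0$ take $w=1/(1+9\lambda x)$. Put $s=x-1$ and $d=2x^{-1}\log x\le\min\{1,2s\}$. The integrand with respect to $dx$ is
$$\lambda w\,E_P\big[1_{A_t}((9+d)y+d-7s)\big]\le\frac{\lambda}{1+\lambda s}E_P[(10y_+-5s)_+].$$
Its integral is at most $10E_P[y_+\log(1+2\lambda y_+)]$, which is at most the first term of (8).

For $t<0$ take $w=1/(1+\lambda(8+2|t|))$, and put $M(x)=10-2x-2\log x$. The integrand with respect to $dt$ is $\lambda w\,E_P[1_{A_t}(xM-8r)]$. Since $xM\le8-4(1-x)$,
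$$(xM-8r)_+\le xM\,y_-\,1\{1-x<2y_-\}.$$
The function $M$ is decreasing and $\int_0^1M\,dx=11$. Its integral over $\{x\in(0,1):1-x<2y_-\}$ is therefore at most $22y_-$. This gives the second term of (8). □

*Proof of Theorem 2.* Part 3 follows from Lemma 11 and $U\le W$.

**Part 1, upper bound.** Let $g\in\Gamma$ be balanced, so that $H_1[g]=J[g]$. Let $\tilde g$ be the clipping given by (8) with $8\lambda$ in place of $\lambda$.

If $E_P[e^{\tilde g}]\ge1/e$, put $\hat g=\tilde g$. Then $H_1[\hat g]\ge J[\tilde g]$, because $\log Y\le Y-1$. Otherwise put $\hat g=\tilde g\vee s$, where $s\le-1$ is chosen so that $E_P[e^{\hat g}]=1/e$. Then $H_1[\hat g]\ge E_Q[\tilde g]+1\ge J[\tilde g]$.

In both cases $\hat g\in\Gamma$ and $V_1[\hat g]\le e^2W[\hat g]\le8W[\tilde g]$. Consequently
$$B_1^\Gamma(\lambda)\le20E_P[y_+\log(1+8\lambda y_+)]+176\lambda E_P[y_-^2]\le256\,\Phi_1(\lambda).$$
The last step uses $\log(1+8x)\le8\log(1+x)$ for $x\ge0$, and $x\log2\le\log(1+x)$ on $[0,1]$.

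**Part 1, lower bound.** Let $g$ satisfy $E_P[e^g]=1$, and let $k\ge-1/2$ be a bounded measurable function. The Donsker-Varadhan inequality gives
$$E_Q[g+\log(1+k)]-D_{\rm KL}\le E_P[e^gk]\le E_P[k]+\lambda\mathrm{Var}_P[e^g]+E_P[k^2]/(4\lambda).$$
Using $\log(1+k)\ge k-k^2$ and $\lambda\le1$, we obtain
$$B_1(\lambda)\ge E_P\big[y\log(1+k)-5k^2/(4\lambda)\big].$$
Where $y<0$, take $k=2\lambda y/5$. The integrand is then at least $\lambda y^2/5\ge\frac15|y|\log(1+\lambda|y|)$.

Where $0\le y\le n$, take $k=4j/5$ with $j=\sqrt{1+\lambda y}-1$. From $\log(1+j)\ge2j/(j+2)$ we get $2j^2\le\lambda y\log(1+j)$. Also $\log(1+k)\ge\frac45\log(1+j)$. So the integrand is at least $\frac25y\log(1+j)=\frac15y\log(1+\lambda y)$.

Take $k=0$ elsewhere and let $n\to\infty$.

**Part 2, upper bound.** Constants here depend only on $\alpha$ and $Z$. We first show that $J\ge0$ implies $X,Y\ge c$ for some $c\in(0,1]$. If $\alpha>1$, then $J\ge0$ gives $X\ge1/\alpha$, and $H_\alpha\le R_\alpha$ then bounds $Y$ below. If $\alpha<1$, the same two inequalities read $\alpha X+(1-\alpha)Y\le1$ and $X^\alpha Y^{1-\alpha}\ge Z$, which bound both below.

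On $[0,D]$ we have $1/\ell\le\Lambda'\le\ell$, where $\ell=\max\{Z,1/Z\}$. Put $K=\ell/c^2$ and $\epsilon=\Psi_{f_\alpha}(K\lambda)\le K\Psi_{f_\alpha}(\lambda)$. Let $g\in\Gamma$ be balanced. If $J[h]\le\epsilon$, then $H_\alpha[g]\le\ell\epsilon\le R_\alpha^{\Gamma,\lambda}+\ell\epsilon$. Otherwise apply Lemma 11 with $K\lambda$. By (5), the resulting $\tilde g\in\Gamma$ satisfies
$$H_\alpha[\tilde g]-\lambda V_\alpha[\tilde g]\ge\Lambda\big(J[\tilde h]-K\lambda W[\tilde h]\big)\ge H_\alpha[g]-\ell\epsilon.$$
Thus $B_\alpha^\Gamma(\lambda)\le C\Psi_{f_\alpha}(\lambda)$.

To estimate $\Psi_{f_\alpha}$, note that $da=x^{\alpha-2}dx$. For $x>1$ we have $|a|\vee|b|\le x^\alpha/\alpha$. For $x<1$ we have $|a|\vee|b|=|a|$ and $m(x)\le2x$.

If $\alpha>1$, then $|a|\le1/(\alpha-1)$ on $(0,1)$, and so
$$\Psi_{f_\alpha}(\lambda)\le C\lambda+CE_P\Big[r\int_0^{2r}\min\{1,\lambda x^\alpha\}x^{\alpha-2}dx\Big]\le C\lambda+C\Phi_\alpha(\lambda).$$
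The first term is absorbed, since $E_P[r1_{r>1/2}]\ge1/2$ implies $\Phi_\alpha(\lambda)\ge4^{-\alpha}\lambda$.

If $\alpha<1$, use $m\le2$ on $(1,\infty)$, and substitute $x\mapsto1/x$ on $(0,1)$. This gives
$$\Psi_{f_\alpha}(\lambda)\le C(S_\alpha+S_{1-\alpha}),\qquad S_\theta=\int_1^\infty\min\{1,\lambda x^\theta\}x^{\theta-2}dx.$$
Split the integral at $x=\lambda^{-1/\theta}$. It is $O(\lambda)$ for $\theta<1/2$, $O(\lambda\log(e/\lambda))$ for $\theta=1/2$, and $O(\lambda^{(1-\theta)/\theta})$ for $\theta>1/2$. This proves the upper bound.

**Part 2, lower bound.** Let $\alpha>1$. If $\sigma_{f_\alpha}^2<\infty$, then $\Phi_\alpha(\lambda)=O(\lambda)$, and Theorem 1 suffices. Otherwise write $L_{f_\alpha}(\lambda)=E_P[\psi_\lambda(r)]$, where
$$\psi_\lambda(r)=\inf_{x>0}\{G(r,x)+\lambda ra(x)^2+\lambda b(x)^2\},\qquad G(r,x)=\int_x^r(r-t)t^{\alpha-2}dt.\tag{10}$$
Let $r\ge4$. If $x\le r/2$, then $G(r,x)\ge c'r^\alpha$. If $x>r/2$, then $b(x)^2\ge c'r^{2\alpha}$. Hence $L_{f_\alpha}(\lambda)\ge c'\Phi_\alpha(\lambda)-O(\lambda)$. We also have $\lambda=o(L_{f_\alpha}(\lambda))$ and $\Phi_\alpha(\lambda/Z)\ge\Phi_\alpha(\lambda)/Z$. Theorem 1 completes the proof. □

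*Proof of Corollary 4.* **Part 1.** The case $Q=P$ is trivial. Otherwise Theorem 2 lets us replace $B_\alpha$ by $\Phi_\alpha$. With $k(s)=s\log(1+s)$ and $\lambda\le1$,
$$\frac{\log2}{\lambda}P(r^\alpha>2/\lambda)\le\Phi_\alpha(\lambda)\le\lambda+\frac2\lambda\int_0^\infty k'(s)P(\lambda r^\alpha>s)\,ds.$$
Both implications follow, since $\int_0^\infty k'(s)s^{-1-\gamma}ds<\infty$.

**Part 2.** Here $\alpha>1/2$, $R_\alpha<\infty$ and $\sigma_{f_\alpha}^2=\infty$. Formula (10) applies because $Q\ll P$. Put $N=\lambda^{-1/\alpha}$. By homogeneity of $G$,
$$\lambda\psi_\lambda(Ns)=\inf_{x>0}\big\{G(s,x)+\lambda^2Ns\,a(Nx)^2+(x^\alpha-\lambda)^2/\alpha^2\big\}.$$
Let $\psi(s)=\min_x\{G(s,x)+x^{2\alpha}/\alpha^2\}$. Its minimizer $x(s)$ solves $s=x(1+2x^\alpha/\alpha)$.

We claim that $\lambda\psi_\lambda(Ns)\to\psi(s)$ locally uniformly on $(0,\infty)$. For the upper bound insert $x(s)$; the middle term tends to zero because $\alpha>1/2$. For the lower bound drop that term and use $(x^\alpha-\lambda)^2\ge(1-\lambda)x^{2\alpha}-\lambda$.

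Fix $\beta'\in(\max\{1,\alpha\},\beta)$. The choices $x=r$ and $x=N$ in (10) give
$$\lambda\psi_\lambda(Ns)\le C(\lambda^2+s^{2\alpha})\quad(s\ge0),\qquad\lambda\psi_\lambda(Ns)\le Cs^{\beta'}\quad(s\ge1).$$
Karamata's theorem (Bingham et al., 1987) states that $E_P[r^k1_{r\le x}]$ for $k>\beta$, and $E_P[r^k1_{r>x}]$ for $k<\beta$, are asymptotic to $\beta x^kP(r>x)/|k-\beta|$. Also $\lambda^2=o(P(r>N))$. So the region $r/N\notin[\epsilon,1/\epsilon]$ contributes $O(\epsilon^{2\alpha-\beta}+\epsilon^{\beta-\beta'})+o(1)$ to $\lambda L_{f_\alpha}(\lambda)/P(r>N)$.

On $[\epsilon,1/\epsilon]$, the law of $r/N$ divided by $P(r>N)$ converges weakly to $\beta s^{-\beta-1}ds$. Letting $\epsilon\to0$, and using $\psi(0^+)=0$,
$$\frac{\lambda L_{f_\alpha}(\lambda)}{P(r>N)}\longrightarrow\beta\int_0^\infty\psi(s)s^{-\beta-1}ds=\int_0^\infty\psi'(s)s^{-\beta}ds.$$
Now $\psi'(s)=\int_{x(s)}^st^{\alpha-2}dt$. By Tonelli's theorem the limit equals
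$$\frac1{\beta-1}\int_0^\infty t^{\alpha-\beta-1}\big[1-(1+2t^\alpha/\alpha)^{1-\beta}\big]dt=\frac{(2/\alpha)^\gamma}{\beta-\alpha}\int_0^\infty\frac{u^{-\gamma}\,du}{(1+u)^\beta},$$
where we substituted $u=2t^\alpha/\alpha$ and integrated by parts. The last integral is $\mathrm{Beta}(1-\gamma,\beta+\gamma-1)$. Finally, $L_{f_\alpha}$ is regularly varying of index $\gamma$ at zero, so Theorem 1 contributes the factor $Z^{-1-\gamma}=Z^{-\beta/\alpha}$. □

We close by showing that Theorem 2 needs a condition on $\Gamma$.

**Proposition 12.** *Let $P$ be nonatomic and $1/2\le r\le2$. Let $\epsilon:(0,1]\to(0,1]$ tend to zero at zero. Then there is $\Gamma\subset\mathcal M_b(\Omega)$ with $B_1^\Gamma(\lambda)\ge\epsilon(\lambda)$ for all $\lambda\in(0,1]$.*

*Proof.* Choose $\lambda_n>0$ such that $\epsilon\le1/(2n)$ on $(0,\lambda_n]$. Let $\Gamma$ consist of the functions $g_n=\log r-M_n1_{A_n}$, where $M_n\ge4$ and $Q(A_n)=1/(nM_n)$. Then
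$$D_{\rm KL}-H_1[g_n]=\frac1n+\log\big(1-Q(A_n)(1-e^{-M_n})\big)\in\Big[\frac1{2n},\frac1n\Big],$$
so $R_1^\Gamma=D_{\rm KL}$. For fixed $n$, $\mathrm{Var}_Q[g_n]\to\infty$ as $M_n\to\infty$. Choose $M_n$ so that $V_1[g_n]\ge1/\lambda_n$. Then $D_{\rm KL}-H_1[g_n]+\lambda V_1[g_n]$ is at least $1/(2n)$ for $\lambda\le\lambda_n$, and at least $1$ otherwise. In both cases it is at least $\epsilon(\lambda)$. □
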